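# Exact Complexity of Serial–Parallel Alternating Direction Methods for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Li and Zhang proved an ergodic $O(1/t)$ rate for an alternating direction method of multipliers (ADMM) that solves $p-1$ subproblems in parallel and then the last one. We determine how far this estimate can be improved by deterministic methods that access the objectives only through such subproblems. The error is the objective gap plus $D$ times the constraint violation, where $D$ bounds the multiplier. The initial distance is at most $R$, and the dimension is large relative to the number of subproblems. For every prescribed pattern of serial and parallel stages, we show that the minimax error equals $RD$ times the value of an explicit convex program. After $t$ sweeps this value is $\sqrt p/(2t)$ for the Jacobian pattern and asymptotically $\sqrt{(p^2-1)/(12p)}\,/t$ for the Gauss–Seidel pattern. For the pattern of Bai, Li and Zhang with $p\ge3$ it is exactly $\big(2/\sqrt p+2(t-1)/\sqrt{p-1}\big)^{-1}$. With any fixed admissible parameters, their averaged iterate misses this value asymptotically by a factor greater than $\sqrt2$. No adaptive choice of the blocks improves the Gauss–Seidel constant per subproblem.

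**Keywords** Convex programming; Alternating direction method of multipliers; Parallel splitting; Lower bound; Complexity

**AMS subject classifications** 65K10; 68Q25; 90C25

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $[p]=\{1,\dots,p\}$, and $\mathbf 1$ for the vector of ones. The mean of $p$ numbers or vectors $\zeta_i$ is $\bar\zeta$. The projection onto a closed convex set $C$ is $\operatorname{Proj}_C$.

The problem under study has $p\ge2$ blocks:
$$
\min\Big\{f(x)=\sum_{i=1}^p f_i(x_i)\ \Big|\ Ax=\sum_{i=1}^pA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}
$$
Here $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{n\times n_i}$ has full column rank. Alternating direction methods minimize the augmented Lagrangian
$$
\mathcal L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2
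$$
over single blocks. After completing a square, each subproblem has the form
$$
\arg\min\big\{f_i(x_i)+\tfrac\beta2\|A_ix_i-z\|^2\ \big|\ x_i\in\mathcal X_i\big\},\qquad \beta>0,\ z\in\mathbb R^n.\tag{1.2}
$$

The subproblems can be solved one after another (Gauss–Seidel) or simultaneously (Jacobi). Without modification, both schemes may diverge [5, 9]. Building on the symmetric ADMM of He, Ma and Yuan [10], Bai, Li and Zhang [1] proposed the mixed scheme
$$
\begin{cases}
x_i^{k+1}=\arg\min\limits_{x_i\in\mathcal X_i}\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_p^k,\lambda^k)+\frac{\sigma\beta}2\|A_i(x_i-x_i^k)\|^2,\quad i<p,\\
\lambda^{k+\frac12}=\lambda^k-\tau\beta\big(\sum_{i<p}A_ix_i^{k+1}+A_px_p^k-b\big),\\
x_p^{k+1}=\arg\min\limits_{x_p\in\mathcal X_p}\mathcal L_\beta(x_1^{k+1},\dots,x_{p-1}^{k+1},x_p,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-b).
\end{cases}\tag{1.3}
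$$
Its parameters satisfy
$$
\sigma>p-2,\qquad \tau+s>0,\quad\tau<1,\quad|\tau|<1+s-s^2.\tag{1.4}
$$
They proved an ergodic $O(1/t)$ rate for $p=3$ and described the extension to all $p$. The scheme was generalized to two parallel groups in [2], and nonergodic rates were obtained in [3]. Further convergent multi-block schemes are collected in [4].

Lower bounds of order $1/t$ are known in related settings. Woodworth and Srebro [17] determined the complexity of finite sums with proximal oracles, up to constants in the deterministic Lipschitz case. Li and Lin [11] treated two-block methods of ADMM type, and Ouyang and Xu [14] treated linearized methods. Exact constants are known for fixed-point iterations [15] and for the KKT residual of methods built on the linearized ADMM map [6]. In these exact results a whole iteration is one oracle call, so they do not compare different arrangements of the subproblems. This leaves a question raised by the design of (1.3): **exactly how much is gained by solving some subproblems in series, and how much of that gain does (1.3) obtain?**

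We answer it for deterministic methods based on (1.2), in sufficiently large dimension, with the error and the radii $R,D$ defined in Section 2.1. There are three contributions.

First, we find the exact minimax error of every prescribed finite pattern of serial and parallel stages (Theorem 3.2). If one sweep is repeated $t$ times, the minimax error is asymptotic to $C\cdot RD/t$ in the following cases.

| One sweep | $C$ | $p=3$ |
|---|---|---|
| all blocks in parallel | $\sqrt p/2$ | $0.866$ |
| $p-1\ge2$ blocks in parallel, then one block | $\sqrt{p-1}/2$ | $0.707$ |
| $d$ parallel groups of equal size at least $2$ | $\sqrt{p(1+2/d^2)/12}$ | |
| all blocks in series | $\sqrt{(p^2-1)/(12p)}$ | $0.471$ |

Second, for $p\ge3$ and any fixed parameters in (1.4), the constant of the averaged iterate of (1.3) exceeds $\sqrt{(p-1)/2}$ (Theorem 3.4). This is larger than even the optimal constant of the fully parallel pattern.

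Third, the cyclic serial order is asymptotically optimal per subproblem, even among methods that choose the blocks adaptively (Theorem 4.3). With $q\ge2$ processors and $q$ dividing $p$, cycling through equal groups is asymptotically optimal among prescribed patterns (Theorem 4.2).

The proofs use the resisting oracle of Nemirovski and Yudin [12], estimate functions in the style of Nesterov [13], and Gram matrices as in performance estimation [8]. For sweeps with one or two stages, upper bounds of order $1/t$ also follow from the ergodic analysis of Peaceman–Rachford splitting [7] in a product space. To our knowledge, the exact formula and the matching lower bounds are new.

Section 2 defines the model and a prediction-correction method. Section 3 proves the exact formula and applies it to (1.3). Section 4 treats other patterns and adaptive methods, and Section 5 concludes.

## 2 Preliminaries

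### 2.1 The class of methods

Fix $R,D>0$. An *instance* consists of a problem (1.1) and a point $x^0$ such that the Lagrangian has a saddle point $(x^*,\lambda^*)$ with
$$
\sum_{i=1}^p\|A_i(x_i^0-x_i^*)\|^2\le R^2,\qquad\|\lambda^*\|\le D .
$$
The error of $\hat x\in\mathcal X_1\times\dots\times\mathcal X_p$ is
$$
\operatorname{err}(\hat x)=f(\hat x)-f(x^*)+D\|A\hat x-b\|\ \ge0,
$$
and it is $+\infty$ outside this product. It is the supremum of the gap in [1, Theorem 3.8] over the test points $(x^*,\lambda)$ with $\|\lambda\|\le D$. Our lower bounds therefore hold for that gap over any larger test set.

A *call* to block $i$ submits a pair $(\beta,z)$ and receives the solution of (1.2), together with its value under $f_i$. A *pattern* is a sequence $\mathcal S=(S_1,\dots,S_T)$ of nonempty sets with union $[p]$.

A *method with pattern $\mathcal S$* knows $\mathcal S,A,b,x^0,R,D$ and learns about $f_i,\mathcal X_i$ only through calls. In stage $j$ it calls each block of $S_j$ once. The submitted pairs are arbitrary deterministic functions of the answers from earlier stages. The output $\hat x$ is an arbitrary deterministic function of all answers. Thus multiplier updates, relaxation, momentum, adaptive penalties and averaging are all allowed. For problems with $n$ constraints, the minimax error is
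$$
\mathcal E_n(\mathcal S)=\inf_{\text{methods with pattern }\mathcal S}\ \ \sup_{\text{instances}}\ \operatorname{err}(\hat x).
$$

We use the following case of Sion's theorem.

**Lemma 2.1** [16] *Let $W$ be a convex subset and $Y$ a compact convex subset of Euclidean spaces. If $F$ is continuous on $W\times Y$, convex in $w$ and concave in $y$, then $\inf_w\max_yF=\max_y\inf_wF$.*

### 2.2 The value of a pattern

The *spread* of $p$ numbers or vectors is defined by
$$
\operatorname{sp}(\zeta)^2=\sum_i\|\zeta_i-\bar\zeta\|^2=\min_o\sum_i\|\zeta_i-o\|^2=\frac1p\sum_{i<l}\|\zeta_i-\zeta_l\|^2.\tag{2.1}
$$
Fix a unit vector $e\in\mathbb R^{p+1}$. For $r\le r'$ in $\mathbb R^p$, put $m=(r+r')/2$ and $h=(r'-r)/2$, and define
$$
\varphi(r,r')=\max\big\{\operatorname{sp}(\zeta)\ \big|\ \zeta_i\in\mathbb R^{p+1},\ \|\zeta_i-m_ie\|\le h_i\big\}.
$$
Thus $\zeta_i$ ranges over the ball having the segment $[r_ie,r_i'e]$ as a diameter.

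A *path* for $\mathcal S$ is a sequence $0=r^0\le r^1\le\dots\le r^T=\mathbf 1$ in $\mathbb R^p$ whose increment $a^j=r^j-r^{j-1}$ vanishes outside $S_j$. The number $a_i^j$ will be the averaging weight of the answer of block $i$ in stage $j$. The *value* of $\mathcal S$ is
$$
V(\mathcal S)=\min_{\text{paths}}\ \max_{1\le j\le T}\varphi(r^{j-1},r^j).\tag{2.2}
$$

Let $\mathcal Z$ be the cone of Gram matrices $(Z_{il})_{i,l=0}^p$ of vectors $\xi_0,\dots,\xi_p$ with $\xi_1+\dots+\xi_p=0$. Equivalently, $Z\succeq0$ and $\sum_{i,l\ge1}Z_{il}=0$. Set
$$
\psi(r,r';Z)=\sum_{i=1}^p\Big(m_iZ_{0i}+h_i\sqrt{Z_{00}Z_{ii}}\Big).
$$
This function is linear in $(r,r')$. It is concave and positively homogeneous in $Z$.

**Lemma 2.2** *Let $r\le r'$.*

*(i) $\varphi(r,r')=\max\{\psi(r,r';Z)\mid Z\in\mathcal Z,\ \operatorname{tr}Z\le2\}$. In particular, $\varphi$ is continuous and convex, and (2.2) is a convex program whose minimum is attained.*

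*(ii) $\varphi(r,r')\ge\max\{\operatorname{sp}(r),\operatorname{sp}(r')\}$, with equality if $r$ and $r'$ differ in at most one coordinate.*

*(iii) Projecting every coordinate of $r$ and $r'$ onto $[0,1]$ does not increase $\varphi$.*

**Proof** (i) Realize $Z$ in $\mathbb R^{p+1}$ with $\xi_0=\|\xi_0\|e$. Then
$$
\psi(r,r';Z)=\|\xi_0\|\max\Big\{\sum_{i\ge1}\langle\zeta_i,\xi_i\rangle\ \Big|\ \|\zeta_i-m_ie\|\le h_i\Big\}.
$$
For fixed $\zeta$, the maximum of $\sum_{i\ge1}\langle\zeta_i,\xi_i\rangle$ subject to $\sum_{i\ge1}\xi_i=0$ and $\sum_{i\ge1}\|\xi_i\|^2=\rho^2$ is $\rho\operatorname{sp}(\zeta)$. The maximum of $\|\xi_0\|\rho$ subject to $\|\xi_0\|^2+\rho^2\le2$ is $1$.

(ii) The choices $\zeta_i=r_ie$ and $\zeta_i=r'_ie$ give the inequality. Suppose only coordinate $i$ moves. By (2.1), the spread is an increasing function of the distance from $\zeta_i$ to the mean of the other points. That mean lies on $\mathbb Re$, so the distance is largest at $r_ie$ or $r_i'e$.

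(iii) Consider the slab $\{\zeta\mid0\le\langle e,\zeta\rangle\le1\}$. If $[r_i,r_i']$ meets $[0,1]$, the new ball lies in both the old ball and the slab. Otherwise the new ball is a single point, the projection of $r_ie$ onto the slab. Hence every new configuration is the projection of an old one. Projection does not increase pairwise distances, and (2.1) finishes the proof. ∎

### 2.3 A prediction-correction method

Fix a path, a number $c>\max_j\varphi(r^{j-1},r^j)$, and $\gamma=D/R$. For $\mu,\xi_1,\dots,\xi_p\in\mathbb R^n$ with $\sum_i\xi_i=0$, let
$$
Q_j(\xi,\mu)=\frac c2\Big(\gamma\sum_i\|\xi_i\|^2+\frac1\gamma\|\mu\|^2\Big)-\sum_ir_i^j\langle\mu,\xi_i\rangle .
$$
The last sum is at most $\operatorname{sp}(r^j)\|\mu\|(\sum_i\|\xi_i\|^2)^{1/2}$, and $\operatorname{sp}(r^j)<c$. Hence $Q_j$ is positive definite. The next lemma supplies the penalty parameters.

**Lemma 2.3** *For each $j$ there are numbers $\beta_i^j>0$, $i\in S_j$, depending only on the path, $c$ and $\gamma$, such that*
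$$
\sum_{i\in S_j}\frac{a_i^j}{4\beta_i^j}\|\mu+\beta_i^j\xi_i\|^2\le Q_{j-1}(\xi,\mu)\quad\text{whenever }\sum_i\xi_i=0.\tag{2.3}
$$

**Proof** First let $\gamma=1$. With $m,h$ taken from $(r^{j-1},r^j)$, put
$$
F(\beta,Z)=\sum_im_iZ_{0i}+\sum_{i\in S_j}\frac{h_i}2\Big(\frac{Z_{00}}{\beta_i}+\beta_iZ_{ii}\Big).
$$
This function is convex in $\beta>0$ and linear in $Z$, and $\inf_\beta F=\psi$. By Lemmas 2.1 and 2.2(i), some $\beta$ satisfies $F(\beta,Z)\le\frac c2\operatorname{tr}Z$ on $\mathcal Z$. Apply this to the Gram matrix of $\mu,\xi_1,\dots,\xi_p$. Since $a^j=2h$ and $m=r^{j-1}+h$, the result is (2.3).

For general $\gamma$, apply this case to $\mu/\sqrt\gamma$ and $\sqrt\gamma\,\xi$, and multiply $\beta$ by $\gamma$. ∎

Let $\mathcal U=\{u=(u_1,\dots,u_p)\mid\sum_iu_i=b\}$. The method starts from $\lambda^0=0$ and $u_i^0=A_ix_i^0-(Ax^0-b)/p$. Stage $j$ has two steps.

*Prediction.* For $i\in S_j$, compute in parallel
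$$
\begin{aligned}
\tilde x_i^j&=\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)-\langle\lambda^{j-1},A_ix_i\rangle+\tfrac{\beta_i^j}2\|A_ix_i-u_i^{j-1}\|^2,\\
\tilde\lambda_i^j&=\lambda^{j-1}-\beta_i^j(A_i\tilde x_i^j-u_i^{j-1}).
\end{aligned}\tag{2.4a}
$$

*Correction.* Let $(u^j,\lambda^j)$ be the minimizer over $\mathcal U\times\mathbb R^n$ of
$$
\Phi_j(u,\lambda)=\frac c2\Big(\gamma\|u-u^0\|^2+\frac1\gamma\|\lambda\|^2\Big)-\sum_{l\le j}\sum_{i\in S_l}a_i^l\langle\lambda-\tilde\lambda_i^l,\ u_i-A_i\tilde x_i^l\rangle.\tag{2.4b}
$$

The output is $\hat x_i=\sum_{j:\,i\in S_j}a_i^j\tilde x_i^j$.

The quadratic part of $\Phi_j$ is $Q_j$, so the minimizer is unique. It can be computed in $O(pn)$ operations from the running sums $Y_i=\sum_{l\le j}a_i^lA_i\tilde x_i^l$ and $\Lambda_i=\sum_{l\le j}a_i^l\tilde\lambda_i^l$. With $y_i=r_i^j-\bar r^j$, the stationarity conditions give
$$
\lambda^j=\frac{c\gamma\sum_i(r_i^ju_i^0-Y_i)-\sum_iy_i\Lambda_i}{c^2-\|y\|^2},\qquad
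u_i^j=u_i^0+\frac{y_i\lambda^j-\Lambda_i+\bar\Lambda}{c\gamma}.
$$

## 3 Complexity analysis

We first bound the error of (2.4). We then show that no method with the same pattern has a better guarantee, and apply the result to (1.3).

### 3.1 Upper bound

**Theorem 3.1** *On every instance, in every dimension, the method (2.4) satisfies $\operatorname{err}(\hat x)\le cRD$. Consequently $\mathcal E_n(\mathcal S)\le V(\mathcal S)RD$.*

**Proof** Take $(u,\lambda)\in\mathcal U\times\mathbb R^n$, and put $\xi=u-u^{j-1}$ and $\mu=\lambda-\lambda^{j-1}$. By (2.4a),
$$
(\lambda-\tilde\lambda_i^j)+\beta_i^j(u_i-A_i\tilde x_i^j)=\mu+\beta_i^j\xi_i .
$$
The inequality $\langle v,v'\rangle\le\|v+\beta v'\|^2/(4\beta)$ and (2.3) now give
$$
\Phi_j(u,\lambda)\ge\min\Phi_{j-1}+Q_{j-1}(\xi,\mu)-\sum_{i\in S_j}\frac{a_i^j}{4\beta_i^j}\|\mu+\beta_i^j\xi_i\|^2\ge\min\Phi_{j-1}.
$$
Since $\min\Phi_0=0$, we have $\Phi_T\ge0$ on $\mathcal U\times\mathbb R^n$.

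Let $u_i^*=A_ix_i^*$. The optimality condition of (2.4a) implies, for every $\lambda$,
$$
f_i(\tilde x_i^j)-f_i(x_i^*)-\langle\lambda,A_i\tilde x_i^j-u_i^*\rangle\le\langle\lambda-\tilde\lambda_i^j,\ u_i^*-A_i\tilde x_i^j\rangle .
$$
Multiply by $a_i^j$ and sum. Using $\sum_ja_i^j=1$, convexity and $\Phi_T(u^*,\lambda)\ge0$, we obtain
$$
f(\hat x)-f(x^*)-\langle\lambda,A\hat x-b\rangle\le\frac c2\Big(\gamma\|u^*-u^0\|^2+\frac1\gamma\|\lambda\|^2\Big).
$$
The point $u^0$ is the projection of $(A_ix_i^0)_i$ onto $\mathcal U$, so $\|u^*-u^0\|\le R$. Maximizing over $\|\lambda\|\le D$ gives $\operatorname{err}(\hat x)\le cRD$. Finally, take an optimal path and let $c\downarrow V(\mathcal S)$. ∎

### 3.2 Lower bound

The hard instances are feasibility problems in which each set is the convex hull of successive truncations of a solution. We state the construction so that it also covers the adaptive methods of Section 4.

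**Lemma 3.1** *Let $\mathfrak S$ be a family of sequences $(S_1,\dots,S_T)$ with $\sum_j|S_j|\le N$. Consider a deterministic method that may choose $S_j$ from earlier answers, but whose sequence of stages always lies in $\mathfrak S$. Let $E=E_1\oplus\dots\oplus E_T$ be an orthogonal sum of Euclidean spaces.*

*Suppose that each sequence in $\mathfrak S$ is assigned vectors $\eta,v_1,\dots,v_p\in E$ and orthogonal projectors $\Pi_{ij}$ in $E_j$ for $i\in S_j$. Let $P_{ij}$ act as the identity on $E_l$ for $l<j$, as $\Pi_{ij}$ on $E_j$, and as zero on $E_l$ for $l>j$. Assume that*

*(a) $\|\eta\|\le1$, $\sum_iv_i=0$ and $\sum_i\|v_i\|^2\le1$;*

*(b) $P_{ij}v_i$ depends only on $S_1,\dots,S_j$;*

*(c) $\sum_i\min_{j:\,i\in S_j}\langle\eta,P_{ij}v_i\rangle\ge\nu$, where an empty minimum is $+\infty$.*

*If $n\ge\dim E+N+p+1$, then the worst-case error of the method is at least $\nu RD$.*

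**Proof** Take $A_i=I_n$, $b=0$, $x^0=0$ and $f_i=0$. A call then returns $\operatorname{Proj}_{\mathcal X_i}(z)$.

Adjoin to $E$ an orthogonal unit vector $e_*$, and set $P_{ij}e_*=0$. Choose nonzero numbers $\varepsilon_i$ with $\sum_i\varepsilon_i=0$, and put $\rho=R(1+\sum_i\varepsilon_i^2)^{-1/2}$. Define
$$
C_{ij}=\rho\operatorname{conv}\{P_{il}v_i\mid l\le j,\ i\in S_l\},\qquad
C_i=\operatorname{conv}\big(C_{iT}\cup\{\rho(v_i+\varepsilon_ie_*)\}\big).
$$
Since $P_{ij}P_{il}=P_{i,\min(j,l)}$, we have $P_{ij}C_i=C_{ij}\subset C_i$ for $i\in S_j$. If $w\in E_1\oplus\dots\oplus E_{j-1}$, then $\|P_{ij}x-w\|\le\|x-w\|$ for all $x$. Therefore
$$
\operatorname{Proj}_{C_i}(w)=\operatorname{Proj}_{C_{ij}}(w).\tag{3.1}
$$

We construct a linear isometry $U:E\oplus\mathbb Re_*\to\mathbb R^n$ while the method runs. Once the calls of stage $j$ are submitted, define $U$ on $E_j$ with range orthogonal to the earlier ranges and to all vectors $z$ submitted so far. For a call to block $i$ with vector $z$, let $w\in E_1\oplus\dots\oplus E_{j-1}$ be such that $Uw$ is the projection of $z$ onto the sum of the earlier ranges. Answer with $U\operatorname{Proj}_{C_{ij}}(w)$. By (b), this answer is already determined.

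After the output is produced, choose $Ue_*$ orthogonal to $UE$, to all submitted vectors, and to $\hat x_1,\dots,\hat x_p$. The bound on $n$ permits all these choices.

Set $\mathcal X_i=UC_i$. For each call we have $U^{\mathsf T}z=w$, so (3.1) shows that the answer was $\operatorname{Proj}_{\mathcal X_i}(z)$. The points $x_i^*=\rho U(v_i+\varepsilon_ie_*)$ and $\lambda^*=0$ form a saddle point with $\sum_i\|x_i^*\|^2\le R^2$. We have thus described a run of the method on a valid instance.

If the error is finite, then $\hat x_i\in UC_i$. Since $\hat x_i\perp Ue_*$ and $\varepsilon_i\ne0$, in fact $\hat x_i\in UC_{iT}$. By (a) and (c),
$$
\operatorname{err}(\hat x)=D\Big\|\sum_i\hat x_i\Big\|\ge D\sum_i\langle U\eta,\hat x_i\rangle\ge\nu\rho D .
$$
Letting $\varepsilon_i\to0$ proves the lemma. ∎

**Theorem 3.2** *For every pattern $\mathcal S$ with $T$ stages and every $n\ge(2p+1)(T+1)$,*
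$$
\mathcal E_n(\mathcal S)=V(\mathcal S)\,RD .
$$

**Proof** By Theorem 3.1, only the lower bound remains. Lemma 2.2(i) and homogeneity give
$$
\max_j\varphi(r^{j-1},r^j)=\max\Big\{\sum_j\psi(r^{j-1},r^j;Z^j)\ \Big|\ Z^j\in\mathcal Z,\ \sum_j\operatorname{tr}Z^j\le2\Big\}.
$$
By Lemma 2.1, there is one feasible choice of $Z^1,\dots,Z^T$ such that
$$
\sum_j\psi(r^{j-1},r^j;Z^j)\ge V(\mathcal S)\quad\text{for every path}.\tag{3.2}
$$

Realize $Z^j$ by vectors $\xi_0^j,\dots,\xi_p^j\in E_j=\mathbb R^{p+1}$. Put $\eta^j=-\xi_0^j$, $\eta=(\eta^j)_j$ and $v_i=(\xi_i^j)_j$. Let $\Pi_{ij}$ project onto the span of the bisector $\|\xi_i^j\|\eta^j+\|\eta^j\|\xi_i^j$. Direct calculation gives
$$
\langle\eta^j,\Pi_{ij}\xi_i^j\rangle=\tfrac12\big(\langle\eta^j,\xi_i^j\rangle+\|\eta^j\|\|\xi_i^j\|\big),
$$
where both sides vanish if the bisector is zero. Hence
$$
\langle\eta,P_{ij}v_i\rangle=-\sum_{l<j}Z^l_{0i}+\tfrac12\Big(\sqrt{Z^j_{00}Z^j_{ii}}-Z^j_{0i}\Big).
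$$
For any path, write $m^l=(r^{l-1}+r^l)/2$ and $h^l=a^l/2$. Since $\sum_{j>l}a_i^j=1-r_i^l$,
$$
\sum_{j:\,i\in S_j}a_i^j\langle\eta,P_{ij}v_i\rangle=\sum_l\Big((m_i^l-1)Z_{0i}^l+h_i^l\sqrt{Z^l_{00}Z^l_{ii}}\Big).
$$
Sum over $i$ and use $\sum_{i\ge1}Z^l_{0i}=0$. The right side becomes the left side of (3.2). Now choose the path that puts all the weight of block $i$ on a stage minimizing $\langle\eta,P_{ij}v_i\rangle$. This gives condition (c) of Lemma 3.1 with $\nu=V(\mathcal S)$.

The trace bound implies $\|\eta\|(\sum_i\|v_i\|^2)^{1/2}\le1$. Multiplying $\eta$ and dividing all $v_i$ by a suitable positive number gives (a) and preserves (c). Condition (b) is automatic for $\mathfrak S=\{\mathcal S\}$. Since $\dim E=(p+1)T$ and $N\le pT$, Lemma 3.1 applies. ∎

**Remark 3.1** The lower bound in Theorem 3.2 also holds when $\mathcal X_i=\mathbb R^n$ is known. Take $f_i=L\operatorname{dist}(\cdot,UC_i)$, for which the answer to a call is determined by $\beta$, $z$ and $\operatorname{Proj}_{UC_i}(z)$. Let $d_i=\operatorname{dist}(\hat x_i,UC_i)$. Since $\hat x_i\perp Ue_*$, the projection of $\hat x_i$ gives weight at most $d_i/(\rho|\varepsilon_i|)$ to the vertex $x_i^*$. Thus $\operatorname{dist}(\hat x_i,UC_{iT})\le Kd_i$, where $K=1+2R/(\rho\min_i|\varepsilon_i|)$. For $L\ge KD$ the error is again at least $\nu\rho D$.

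### 3.3 Application to the scheme (1.3)

Let $\mathcal B_t$ be the pattern of $t$ iterations of (1.3). It repeats the two stages $[p-1]$ and $\{p\}$ a total of $t$ times.

**Theorem 3.3** *For $p\ge3$ and $t\ge1$,*
$$
V(\mathcal B_t)=\Big(\frac2{\sqrt p}+\frac{2(t-1)}{\sqrt{p-1}}\Big)^{-1}.\tag{3.3}
$$

**Proof** The program (2.2) is convex and invariant under permutations of the first $p-1$ blocks. It therefore has an optimal path whose first $p-1$ coordinates agree. Let $2h_k$ be their increment in the $k$th parallel stage, so that $2\sum_kh_k=1$.

In that stage $\zeta_1,\dots,\zeta_{p-1}$ range over one ball of radius $h_k$. Spacing them equally on a great circle gives $\varphi\ge h_k\sqrt{p-1}$. In the first stage, $\zeta_p=0$ lies on the boundary of this ball. All $p$ points can then be spaced equally on a great circle, which gives $\varphi\ge h_1\sqrt p$. Summing the resulting bounds on $h_k$ proves "$\ge$" in (3.3).

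Conversely, let $\nu$ be the right side of (3.3). Take $h_1=\nu/\sqrt p$ and $h_k=\nu/\sqrt{p-1}$ for $k\ge2$. At each call of block $p$, move its coordinate to the midpoint of the next step of the parallel group. At its last call, move it to $1$.

Taking $o$ in (2.1) to be the center of the ball shows that $\varphi\le\nu$ in each parallel stage. Every $r^j$ is an endpoint of a parallel stage or equals $\mathbf 1$, so $\operatorname{sp}(r^j)\le\nu$. Lemma 2.2(ii) then gives $\varphi\le\nu$ in the other stages. ∎

A two-dimensional example shows that (1.3) does not reach this value.

**Theorem 3.4** *Let $p\ge3$ and fix $\sigma,\tau,s$ satisfying (1.4). Run (1.3) from $\lambda^0=0$, and let $\hat x_t=\frac1t\sum_{k=1}^tx^k$. For each large $t$ there is an instance with $n=2$ on which $\operatorname{err}(\hat x_t)$ is independent of $\beta$. Along these instances,*
$$
\lim_{t\to\infty}\frac{t\operatorname{err}(\hat x_t)}{RD}=\sqrt{\frac{1+\sigma}{\tau+s}}>\sqrt{\frac{p-1}2}=\sqrt2\,\lim_{t\to\infty}tV(\mathcal B_t).
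$$

**Proof** Put $\kappa=\tau+s$. By (1.4), $\kappa<1+2s-s^2\le2$ and $1+\sigma>p-1$, which gives the strict inequality.

Let $\omega=\pi/(2t)$ and $\epsilon=\omega\sqrt{(1+\sigma)/(2\kappa)}$, so that $\epsilon<1$ for large $t$. Define the unit vectors $g_{1,2}=(\pm\sqrt{1-\epsilon^2},\epsilon)$. Take $A_i=I_2$, $b=0$ and $f_i=0$. For $i=1,2$, let $\mathcal X_i=\mathbb Rg_i$ and $x_i^0=Rg_i/\sqrt2$. For $i\ge3$, let $\mathcal X_i=\{0\}$ and $x_i^0=0$. The origin is a saddle point at distance $R$.

Substitution in (1.3) shows that $x_i^k=\alpha_kg_i$ for $i=1,2$ and $\lambda^k=\big(0,\beta\sqrt{2\kappa(1+\sigma)}\,\ell_k\big)$, where
$$
\alpha_{k+1}=(1-\omega^2/\kappa)\alpha_k+\omega\ell_k,\qquad\ell_{k+1}=\ell_k-\omega\alpha_{k+1},\qquad(\alpha_0,\ell_0)=(R/\sqrt2,0).
$$
The matrix of this recursion is $I+\omega\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)+O(\omega^2)$. Its $t$th power tends to $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so $\ell_t\to-R/\sqrt2$. Hence
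$$
t\|A\hat x_t\|=2\epsilon\Big|\sum_{k=1}^t\alpha_k\Big|=\frac{2\epsilon}\omega|\ell_t|\longrightarrow R\sqrt{\frac{1+\sigma}\kappa}.\qquad∎
$$

**Remark 3.2** The factor $\sqrt2$ is nearly the whole loss. For parameters in (1.4) with $s<1$, the ergodic estimate of [1, Theorem 3.8] (see [2] for general $p$) implies
$$
2t\operatorname{err}(\hat x_t)\le\beta(1+\sigma)\sum_{i<p}R_i^2+\beta(1-\tau)R_p^2+\frac{(D+|\tau|\beta R_p)^2}{\beta(\tau+s)},
$$
where $R_i=\|A_i(x_i^0-x_i^*)\|$. Let $\tau,s\uparrow1$ and $\sigma\downarrow p-2$. By the Cauchy–Schwarz inequality, the limit of the right side is at most $(p-1)\big(\beta R^2+D^2/((2p-3)\beta)\big)$. The best $\beta$ gives the constant $(p-1)/\sqrt{2p-3}$. So the infimum of the asymptotic constants of (1.3) exceeds the optimum for its pattern by a factor between $\sqrt2$ and $2\sqrt{(p-1)/(2p-3)}\le\sqrt{8/3}$.

## 4 Extensions to other patterns and adaptive methods

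Partition $[p]$ into $d$ groups. The *cyclic pattern* $\mathcal C_T$, with $T\ge d$, calls the groups in cyclic order, one group per stage.

**Theorem 4.1** *(i) If all groups have the same size, then $V(\mathcal C_T)\le\sqrt{p(d^2+2)/12}\,/(T-d+1)$.*

*(ii) If all groups are singletons, then $V(\mathcal C_T)\le\sqrt{p(p^2-1)/12}\,/(T-p+1)$.*

*(iii) If $d=2$ and the larger group has size $q\ge2$, then $\sqrt q/(2t)\le V(\mathcal C_{2t})\le\sqrt q/(2t-1)$.*

**Proof** Put $\delta=1/(T-d+1)$. Start the coordinates of the $g$th group at $(g-d)\delta$, and advance them by $d\delta$ at each call. After $j$ stages the groups occupy the positions $(j+1-d)\delta,\dots,j\delta$, and the lowest group moves next. All coordinates start at or below $0$ and end at or above $1$. Projecting them onto $[0,1]$ yields a path, so by Lemma 2.2(iii) it suffices to bound $\varphi$ before the projection.

The ball of the moving group has radius $d\delta/2$. The other groups lie at distances $|k-d/2|\delta$, $1\le k<d$, from its center. For groups of equal size, (2.1) gives
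$$
\varphi^2\le\frac pd\Big(\frac{d^2}4+\sum_{k=1}^{d-1}\big(k-\tfrac d2\big)^2\Big)\delta^2=\frac{p(d^2+2)}{12}\,\delta^2 .
$$
For singletons, Lemma 2.2(ii) gives $\varphi^2=\operatorname{sp}(1,\dots,p)^2\delta^2=p(p^2-1)\delta^2/12$.

For $d=2$ the resting group lies at the center of the ball, so $\varphi\le\sqrt q\,\delta$. For the lower bound in (iii), symmetrize over the larger group as in Theorem 3.3. One of its $t$ balls has radius at least $1/(2t)$, and $q$ equally spaced points on a great circle give $\varphi\ge\sqrt q/(2t)$. ∎

Part (iii) covers the patterns of [2]. It shows that, for $p\ge3$, the split used in (1.3) has the largest asymptotic constant among all splits into two groups.

The next theorem shows that (i) is asymptotically the best use of $q=p/d\ge2$ processors among prescribed patterns.

**Theorem 4.2** *Let $2\le q\le p$. Every pattern $\mathcal S$ with $T$ stages, each of size at most $q$, satisfies*
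$$
V(\mathcal S)\ge\frac1T\sqrt{\frac p{12}\Big(\frac{p^2}{q^2}+2\Big)} .
$$
*In particular, $t$ Jacobian sweeps have value exactly $\sqrt p/(2t)$.*

**Proof** Let $\Psi(r)=\frac16\sum_i(r_i-\bar r)^3$. Consider a step $(r,r')$ of an optimal path with $\rho=\sum_ih_i>0$. Put $y_i=m_i-\bar m$ and $\theta=\max\{0,\,2\max_ih_i/\rho-1\}\in[0,1]$.

There are unit vectors $g_i$ with $\|\sum_ih_ig_i\|=\theta\rho$. Indeed, if $\theta=0$, the $h_i$ are the side lengths of a closed, possibly degenerate, planar polygon. If $\theta>0$, point the longest vector opposite to all the others. Averaging the squared spreads of the configurations $(m_ie+h_ig_i)_i$ and $(m_ie-h_ig_i)_i$ gives
$$
V(\mathcal S)^2\ge\|y\|^2+\sum_ih_i^2-\theta^2\rho^2/p .
$$
Also,
$$
\begin{aligned}
\Psi(r')-\Psi(r)&=\sum_i(h_i-\bar h)y_i^2+\frac13\sum_i(h_i-\bar h)^3\\
&\ge-\bar h\|y\|^2+\frac13\sum_ih_i^3-\bar h\sum_ih_i^2+\frac23p\bar h^3 .
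\end{aligned}
$$
Multiply the first inequality by $\bar h=\rho/p$ and add the second:
$$
\frac\rho pV(\mathcal S)^2+\Psi(r')-\Psi(r)\ge\frac13\sum_ih_i^3+\frac{2\rho^3}{3p^2}-\frac{\theta^2\rho^3}{p^2}.\tag{4.1}
$$

We claim that $\sum_ih_i^3\ge\rho^3(q^{-2}+3\theta^2/4)$. If $\theta=0$, this follows from convexity, because at most $q$ of the $h_i$ are nonzero. If $\theta>0$ and $q=2$, the two relevant radii are $\rho(1\pm\theta)/2$ and equality holds. If $\theta>0$ and $q\ge3$, then $\max_ih_i^3=\rho^3(1+\theta)^3/8\ge\rho^3(1+6\theta^2)/8$, which suffices.

Since $p\ge2$, the right side of (4.1) is therefore at least $\frac13(q^{-2}+2p^{-2})\rho^3$. The resulting inequality is trivial when $\rho=0$. Sum it over all steps, using $\Psi(0)=\Psi(\mathbf 1)=0$, $\sum_j\rho_j=p/2$ and $\sum_j\rho_j^3\ge p^3/(8T^2)$. This gives
$$
\tfrac12V(\mathcal S)^2\ge(q^{-2}+2p^{-2})\frac{p^3}{24T^2},
$$
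as required. For $q=p$, Theorem 4.1(i) with $d=1$ gives the matching upper bound. ∎

Finally, let the method choose each block after seeing all earlier answers. A method with parallel stages can be run one call at a time, so the following bound covers it too.

**Theorem 4.3** *Let $N\ge2$ and $n\ge2N+p+1$. Every deterministic method that makes $N$ calls, with adaptively chosen blocks, has worst-case error at least*
$$
\sqrt{\frac{p(p^2-1)}{12}}\ \frac{RD}{N-1}.
$$

**Proof** We apply Lemma 3.1 to the family of all sequences $i_1,\dots,i_N$ of single blocks.

Fix a sequence. For each time $k$ and each three-element set $\Delta\subset[p]$ with $i_k\notin\Delta$, *mark* one element of $\Delta$. The marked element is the smallest one that is neither the last member of $\Delta$ called before time $k$ nor the first member called after time $k$. Either of these two members may fail to exist.

Define $w^k\in\mathbb R^p$ as follows. Set $w^k_{i_k}=0$. For $i\ne i_k$, let $w_i^k$ be $p-1$ plus the number of triples in which $i$ is marked at time $k$. With $K^2=p(p^2-1)/3$,
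$$
\sum_iw_i^k=(p-1)^2+\binom{p-1}3=\frac{K^2}2 .\tag{4.2}
$$

We next show that
$$
\|w^{k+1}-w^k\|\le K.\tag{4.3}
$$
If $i_{k+1}=i_k$, the difference is zero. Otherwise $i_{k+1}$ is never marked at time $k$, and $i_k$ is never marked at time $k+1$. These two coordinates therefore change by $-(p-1)$ and $p-1$.

Let $g$ be the vector of changes of the other $p-2$ coordinates. Triples avoiding both called blocks keep their marks. For each pair $\{l,l'\}$ of other blocks, the triple $\{i_{k+1},l,l'\}$ is counted only at time $k$, and $\{i_k,l,l'\}$ only at time $k+1$. Each has its mark at $l$ or $l'$. So $g$ is a sum, over these pairs, of vectors that move at most one unit between $l$ and $l'$. Take the inner product of this sum with $g$, and order the entries as $g_{(1)}\le\dots\le g_{(p-2)}$. We get
$$
\|g\|^2\le\sum_{l<l'}|g_l-g_{l'}|=\sum_{l=1}^{p-2}(2l-p+1)g_{(l)}\le\|g\|\Big(\sum_{l=1}^{p-2}(2l-p+1)^2\Big)^{1/2}.
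$$
Hence $\|w^{k+1}-w^k\|^2\le\sum_{l=0}^{p-1}(2l-p+1)^2=K^2$, which is (4.3).

Now take $E_k=\mathbb R$, $\Pi_{ik}=1$, and
$$
\eta=\frac{(0,1,\dots,1)}{\sqrt{N-1}},\qquad
v_i=\frac{(0,\ w_i^1-w_i^2,\ \dots,\ w_i^{N-1}-w_i^N)}{K\sqrt{N-1}} .
$$
Condition (a) follows from (4.2) and (4.3).

For (b), let $i=i_k$. The vector $P_{ik}v_i$ involves only $w_i^l$ with $l\le k$, and $w_i^k=0$. For $l<k$, any triple containing $i$ has its first call after time $l$ no later than time $k$. Its mark at time $l$ is thus determined by $i_1,\dots,i_k$, and so is $w_i^l$.

For (c), whenever $i=i_k$ the sum telescopes to $\langle\eta,P_{ik}v_i\rangle=w_i^1/(K(N-1))$. By (4.2), condition (c) holds with $\nu=K/(2(N-1))$, which is the stated constant. ∎

**Remark 4.1** For $N\ge p$, the Gauss–Seidel bound of Theorem 4.1(ii) exceeds this lower bound by the factor $(N-1)/(N-p+1)$. This factor equals $1$ for $p=2$ and tends to $1$ for every fixed $p$. Setting $N=pt$ gives the last row of the table in Section 1.

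## 5 Conclusion and discussion

For deterministic methods based on the subproblems (1.2), in sufficiently large dimension, the convex program (2.2) gives the exact minimax error of every prescribed serial–parallel pattern.

For $p\ge3$, this settles how far the ergodic estimate of [1] can be improved in this model. Its order $1/t$ cannot be improved. Within its own pattern, its best asymptotic constant can be reduced by a factor between $\sqrt2$ and $\sqrt{8/3}$. Changing the pattern, with the same number of subproblems, gains a further asymptotic factor of exactly $\sqrt{3p/(p+1)}$, which is $3/2$ for three blocks. Adaptive ordering gains nothing more asymptotically.

The method (2.4) is tuned to the horizon and to the ratio $D/R$, and the hard instances also depend on the horizon. The lower bounds do not cover matrix-valued penalties or randomized methods, and randomization is known to help for finite sums [17]. We also do not know whether the constant of Theorem 4.2 remains valid when the groups of size $q<p$ are chosen adaptively.

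## References

[1] J. Bai, J. Li, H. Zhang, An extended alternating direction method for three-block separable convex programming, preprint.

[2] J. Bai, J. Li, F. Xu, H. Zhang, Generalized symmetric ADMM for separable convex optimization, Comput. Optim. Appl. 70 (2018), 129–170.

[3] J. Bai, X. Chang, J. Li, F. Xu, Convergence revisit on generalized symmetric ADMM, arXiv:1906.07888.

[4] R. Campoy, S. B. Lindstrom, C. López-Pastor, A unified family of multiblock ADMM schemes by means of graph splitting, arXiv:2610.36278.

[5] C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016), 57–79.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

[7] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

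[8] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014), 451–482.

[9] B. He, L. Hou, X. Yuan, On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming, SIAM J. Optim. 25 (2015), 2274–2312.

[10] B. He, F. Ma, X. Yuan, Convergence study on the symmetric version of ADMM with larger step sizes, SIAM J. Imaging Sci. 9 (2016), 1467–1501.

[11] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, J. Sci. Comput. 79 (2019), 671–699.

[12] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[14] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1–35.

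[15] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[16] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171–176.

[17] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
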